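\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Consistency and Asymptotic Normality in the Attractor-Based Coevolving Dot Product Random Graph Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the main theorem of Yang and Sussman on the attractor-based coevolving dot product random graph model: when the latent positions are known, the maximum likelihood estimator eventually exists, is strongly consistent, and is asymptotically normal. The covariates of the model are neighborhood averages, and the original proof works mainly to control their random denominators. We instead multiply each row of the design by its two normalized degrees. This clears the denominators and can only decrease the Gram matrix, for which a lower bound is all that is needed. Nodes of low degree need no separate treatment, and the assumption on the density of the expected degrees can be dropped. The same argument bounds the effect of estimating the latent positions.
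\end{abstract}

\section{Introduction}

Networks whose members drift together or split into camps call for models in which ties and node attributes act on each other. In the latent space model of Zhu et al.\ \cite{CLSNA}, each node moves in response to attractors, which are averages of the positions of its neighbors. Yang and Sussman \cite{YS} brought this mechanism to the random dot product graph (RDPG) \cite{Survey}. In their attractor-based coevolving dot product random graph model, one time step is a Dirichlet regression of the new positions on the old positions and two attractors. Their main theorem \cite[Theorem 5]{YS} says that, with known positions, the maximum likelihood estimator (MLE) of the coefficients asymptotically exists, is strongly consistent, and is asymptotically normal. A companion result \cite[Theorem 7]{YS} treats estimated positions.

The difficulty is that an attractor is a ratio whose denominator, a degree, may be small. The proof in \cite{YS}, which is the only one we know, approximates the design in two stages by one with independent rows. It splits the nodes at a degree threshold, controls the ratios above the threshold with the Hoeffding and matrix Bernstein inequalities, and counts the nodes below it using a density assumption. These five lemmas are then used to check the three conditions of a general theorem of Fahrmeir and Kaufmann \cite{FK}.

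Such ratios also occur in related work. Hayes and Levin \cite{HL} study their limits in the linear-in-means model and show that they can make the design asymptotically collinear, including on an RDPG. Mean-field limits for coevolving latent space models are obtained in \cite{GSS,GS}, where the limit of the denominator must again be analyzed. These papers do not treat the Dirichlet MLE.

Our proof does not approximate the ratios. Given the past, the new positions are independent and the covariates are bounded. The network therefore matters only through a lower bound on the Gram matrix of the design. Shrinking rows can only decrease that matrix, and shrinking each row by the product of its two normalized degrees turns it into a polynomial in sample means. The law of large numbers then gives the bound. This rescaling is our contribution. The likelihood step is the classical local argument of Cram\'er \cite{Cramer}, developed for generalized linear models in \cite{FK}, and we write it out in full. The population version of the design, and the idea of conditioning on one node's position to reach it, are from \cite{YS}. No result of \cite{YS} or \cite{FK} is used.

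Section \ref{sec:model} describes the model, and Section \ref{sec:method} sets out the method and the likelihood. Section \ref{sec:results} states the results, first for known and then for estimated positions, and Section \ref{sec:discussion} discusses their scope. The proofs are in Appendix \ref{app:proofs} and their lemmas in Appendix \ref{app:lemmas}. Appendix \ref{app:example} explains a correction to the printed statement of the companion result.

\section{The Model and Related Definitions}\label{sec:model}

\begin{table}[h]
\centering
\begin{tabular}{c|l}
\textbf{Notation} & \textbf{Definition}\\ \hline
$p,\ q$ & The latent dimension $p\ge1$, and $q=3p+1$\\ \hline
$\Delta^p$ & The open simplex $\{z\in(0,\infty)^p:\mathbf 1^\top z<1\}$\\ \hline
$z^*$ & The vector $(z,\,1-\mathbf 1^\top z)\in\R^{p+1}$; tuples denote stacked column vectors\\ \hline
$\otimes,\ \circ$ & Kronecker and entrywise products; $\exp$ and $\log$ act entrywise\\ \hline
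$\norm{\cdot},\ \succeq$ & Euclidean or operator norm, and the positive semidefinite order\\ \hline
$c,\ C$ & Positive nonrandom constants, free of $n$, that may change between lines\\ \hline
\end{tabular}
\caption{Notation}
\end{table}

Each node $i\le n$ has a label $\pi(i)$ in a finite set of at least two groups. Group $k$ has $n_k$ nodes, with $n_k/n\to\rho_k>0$. The initial positions $Z_i=Z_{i,0}$ are independent, and $Z_i$ has law $P_{\pi(i)}$ on $\Delta^p$. In \cite{YS} these laws are Dirichlet mixtures; here they are arbitrary. Given the positions, the edges $Y_{ij}=Y_{ji}\sim\Ber(Z_i^\top Z_j)$, $i<j$, are independent.

Let $\tau_w(i)$ be the other nodes in the group of $i$, and let $\tau_b(i)$ be the nodes outside that group. For $g\in\{w,b\}$, the degree, the neighbor sum and the attractor are
\[
D_i^g=\sum_{j\in\tau_g(i)}Y_{ij},\qquad N_i^g=\sum_{j\in\tau_g(i)}Y_{ij}Z_j,\qquad A_i^g=N_i^g/D_i^g,
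\]
with $A_i^g=0$ if $D_i^g=0$. The $i$th row of the design is
\[
X_i=(Z_i,A_i^w,A_i^b,1)\in[0,1]^q .
\]

Almost sure statements require all network sizes to be realized on one probability space. Let $\cG$ be generated by the labels, positions and graphs at time $0$, for all $n$. For each $n$, given $\cG$, the new positions are independent with
\begin{equation}\label{eq:model}
Z_{i,1}^*\sim\Dir(\alpha_i),\qquad \alpha_i=\exp(B^\top X_i),\qquad B\in\R^{q\times(p+1)}.
\end{equation}
Nothing else is assumed about the dependence between different sizes. We identify a coefficient matrix with the vector obtained by stacking its rows. Our results hold for every $B$. In \cite{YS}, $B=M\beta$ for the injective linear map $M$ on $\R^4$ defined by
\[
B^\top(z,y,y',1)=\beta_1z^*+\beta_2y^*+\beta_3(y')^*+\beta_4\mathbf 1 .
\]

The hypothesis of the main theorem concerns a population version of $X_i$. Let $(\kappa,\zeta)$ be the label and position of a typical node, so that $P(\kappa=k)=\rho_k$ and $\zeta\sim P_\kappa$ given $\kappa$. For a label $k$ and $z\in\Delta^p$, put
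\[
d^w(k,z)=\E\big[1_{\{\kappa=k\}}\,z^\top\zeta\big],\qquad
\nu^w(k,z)=\E\big[1_{\{\kappa=k\}}\,(z^\top\zeta)\,\zeta\big].
\]
Define $d^b$ and $\nu^b$ in the same way with the event $\{\kappa\ne k\}$. Since $z^\top\zeta>0$, both $d^w$ and $d^b$ are positive, although they are not bounded away from zero. Set
\[
\widehat x(k,z)=\Big(z,\ \frac{\nu^w}{d^w},\ \frac{\nu^b}{d^b},\ 1\Big)\in[0,1]^q,\qquad
\widehat X_i=\widehat x(\pi(i),Z_i),\qquad \xi=\widehat x(\kappa,\zeta).
\]

\begin{remark}
Yang and Sussman leave the assignment of labels unspecified and treat the $\widehat X_i$ as i.i.d. This is the case when the pairs $(\pi(i),Z_i)$ are i.i.d., as in the mixture used for their simulations. Conditioning on the labels then gives the setting above, and $\xi$ has the law of their $\widehat X_i$. The laws $P_k$ must be allowed to differ. If they coincide, the two population attractors are equal whatever the group sizes, and the eigenvalue hypothesis of their theorem cannot hold.
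\end{remark}

\section{Methodology}\label{sec:method}

\subsection{Overview}

The proof rests on the rescaled rows
\begin{equation}\label{eq:V}
V_i=\frac{D_i^wD_i^b}{n^2}\,X_i
=\frac1{n^2}\big(D_i^wD_i^bZ_i,\ D_i^bN_i^w,\ D_i^wN_i^b,\ D_i^wD_i^b\big).
\end{equation}
The second equality holds even when a degree is zero, because $D_i^gA_i^g=N_i^g$ always. The first expression shows that $X_iX_i^\top\succeq V_iV_i^\top$. The second is a polynomial in $Z_i$ and four sample means, so the Gram matrix of the $V_i$ has a limit that is easy to find. The limit is nonsingular, since multiplying $\xi$ by a positive random scalar creates no linear relation among its coordinates. Hence the Fisher information grows linearly in $n$, and the log-likelihood is strongly concave on a fixed ball around $B$. Both theorems follow from this concavity.

\subsection{Regression Framework}\label{sec:reg}

Let $h(\alpha)=\sum_j\log\Gamma(\alpha_j)-\log\Gamma(\sum_j\alpha_j)$, which is smooth on $(0,\infty)^{p+1}$. The $\Dir(\alpha)$ density on $\Delta^p$ is $\exp\{(\alpha-\mathbf 1)^\top\log z^*-h(\alpha)\}$. The logarithm $T$ of a $\Dir(\alpha)$ vector therefore satisfies
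\begin{equation}\label{eq:mgf}
\E e^{u^\top T}=e^{h(\alpha+u)-h(\alpha)}\qquad\text{whenever }\alpha+u\in(0,\infty)^{p+1}.
\end{equation}
So $T$ has mean $\nabla h(\alpha)$ and covariance $\Sigma(\alpha)=\nabla^2h(\alpha)$, and $\E\norm T^6$ is finite and continuous in $\alpha$. The matrix $\Sigma(\alpha)$ is positive definite. Indeed, if $u^\top\log z^*$ is constant on $\Delta^p$, then sending only the $j$th coordinate of $z^*$ to zero shows that $u_j=0$.

Write $T_i=\log Z_{i,1}^*$ and $Q(\alpha)=\diag(\alpha)\Sigma(\alpha)\diag(\alpha)$. Every $\alpha_i$ lies in the compact set $\{\exp(B^\top x):x\in[0,1]^q\}$, so there is a constant $c_1>0$ with
\begin{equation}\label{eq:compact}
Q(\alpha_i)\succeq c_1I,\qquad \E\big(\norm{T_i}^6\mid\cG\big)\le C .
\end{equation}

Up to a term free of the parameter $\Theta$, the negative log-likelihood divided by $n$ is
\[
L_n(\Theta)=\frac1n\sum_{i=1}^nf(\Theta;X_i,T_i),\qquad
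f(\Theta;x,t)=h\big(e^{\Theta^\top x}\big)-t^\top e^{\Theta^\top x}.
\]
Let $R_i=\alpha_i\circ(T_i-\nabla h(\alpha_i))$. Given $\cG$, these vectors are independent and centered, with covariances $Q(\alpha_i)$. The score at $B$ and its conditional covariance, the Fisher information, are
\[
s_n=\sum_{i=1}^nX_i\otimes R_i,\qquad F_n=\sum_{i=1}^nX_iX_i^\top\otimes Q(\alpha_i).
\]
The chain rule gives
\begin{equation}\label{eq:deriv}
\nabla L_n(B)=-\frac{s_n}{n},\qquad
\nabla^2L_n(B)=\frac{F_n}{n}-\frac1n\sum_{i=1}^nX_iX_i^\top\otimes\diag(R_i).
\end{equation}
Finally, $f$ is affine in $t$, with coefficients that are smooth in $(\Theta,x)$. Thus, for $m=1,2$, for $\Theta,\Theta'$ within distance $1$ of $B$, for $x,x'\in[0,1]^q$, and for all $t,t'$,
\begin{equation}\label{eq:lip}
\norm{\nabla_\Theta^mf(\Theta;x,t)-\nabla_\Theta^mf(\Theta';x',t')}
\le C(1+\norm t)\big(\norm{\Theta-\Theta'}+\norm{x-x'}\big)+C\norm{t-t'}.
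\end{equation}

\section{Main Results}\label{sec:results}

\subsection{The MLE is consistent and asymptotically normal with known positions}

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:hyp}
\lambda_{\min}\E\Big[(\xi\otimes I_{p+1})\,\Sigma\big(e^{B^\top\xi}\big)\,(\xi^\top\otimes I_{p+1})\Big]>0 .
\end{equation}
Then there is a nonrandom closed ball $\cU$ centered at $B$ for which the following hold almost surely.
\begin{enumerate}
\item For all large $n$, the score has exactly one zero $\widehat B$ in $\cU$, and $\widehat B$ maximizes the likelihood over $\cU$.
\item $\widehat B\to B$.
\item If $G_n$ is a $\cG$-measurable square matrix with $G_n^\top G_n=F_n$, then the conditional law of $G_n(\widehat B-B)$ given $\cG$ converges to $N(0,I)$.
\end{enumerate}
The convergence in part 3 also holds unconditionally.
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} contains \cite[Theorem 5]{YS}. Hypothesis \eqref{eq:hyp} is Condition 2 of that theorem. Parts 1--3 give asymptotic existence, consistency and asymptotic normality as defined in \cite[Appendix D.1.2]{YS}, where $G_n$ is written $F_n^{T/2}$. The other two hypotheses there, a bound on the density of the expected degrees and a rate for the degree threshold, are not needed.
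\end{remark}

The limit law can also be written with a deterministic normalization.

\begin{corollary}\label{cor:rootn}
Under \eqref{eq:hyp}, $F_n/n$ converges almost surely to the positive definite matrix $\mathcal I=\E[\xi\xi^\top\otimes Q(e^{B^\top\xi})]$, and $\sqrt n(\widehat B-B)\to N(0,\mathcal I^{-1})$ in distribution. If $B=M\beta$, then $\widehat\beta=(M^\top M)^{-1}M^\top\widehat B$ is strongly consistent and asymptotically normal.
\end{corollary}

\subsection{The MLE is stable when the positions are estimated}

For $0<\epsilon<1/(p+1)$, let $\phi_\epsilon$ be the Euclidean projection onto the closed convex set $\{z\in\R^p:\min_jz_j^*\ge\epsilon\}$. Given estimates $\widehat Z_{i,s}$ of the positions at times $s=0,1$, put $\widetilde Z_{i,s}=\phi_\epsilon(\widehat Z_{i,s})$. Form $\widetilde X_i$, $\widetilde T_i$ and $\widetilde L_n$ from these positions and the observed graph $Y$.

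\begin{theorem}\label{thm:plug}
Assume \eqref{eq:hyp}, and let $0<\gamma\le1$. Suppose that
\begin{enumerate}
\item $\max_{i,s}\norm{\widehat Z_{i,s}-Z_{i,s}}=O_P(\epsilon)$, where $\epsilon=\epsilon(n)\to0$;
\item $P(\min_{i,j}\alpha_{ij}\ge a_0)\to1$ for some constant $a_0>\gamma$.
\end{enumerate}
Then, with probability tending to one, $\widetilde L_n$ has exactly one critical point $\widetilde B$ in $\cU$, and $\widetilde B$ minimizes $\widetilde L_n$ over $\cU$. Moreover $\norm{\widetilde B-\widehat B}=O_P(\epsilon^\gamma)$.
\end{theorem}

\begin{remark}\label{rem:max}
The case $\gamma=1$ is the conclusion of \cite[Theorem 7]{YS}. That theorem is printed with the condition $\max_{i,j}\alpha_{ij}>2$, but its proof uses $\alpha_{ij}>2$ for all $i,j$. The minimum must be intended, since Appendix \ref{app:example} shows that the statement with the maximum is false. Theorem \ref{thm:plug} proves the intended statement and lowers the threshold from $2$ to $1$. The $\alpha_{ij}$ are always bounded below, so the second condition holds for some $\gamma>0$. Thus $\widetilde B$ is consistent under \eqref{eq:hyp} and the first condition alone.
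\end{remark}

\section{Discussion}\label{sec:discussion}

The graph enters the proof of Theorem \ref{thm:main} only through Lemma \ref{lem:gram}, a lower bound on the Gram matrix. Because the bound is one-sided, we may give little weight to nodes of low degree, whose attractors are unreliable. The weights in \eqref{eq:V} do so without a threshold or a count of such nodes. The only limit theorems needed are a law of large numbers, proved below, and Lyapunov's central limit theorem.

Two limitations of \cite{YS} remain. The MLE is a consistent root of the likelihood equations, and we do not show that it maximizes the likelihood over the whole parameter space. Also, Theorem \ref{thm:plug} takes the estimated positions to be aligned with the true ones. It does not resolve the orthogonal ambiguity of a spectral embedding.

\appendix

\section{Proof of Main Results}\label{app:proofs}

\subsection{Theorem \ref{thm:main}}

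\begin{proof}
By Lemma \ref{lem:gram} and \eqref{eq:compact}, almost surely $F_n/n\succeq3\lambda I$ for all large $n$, where $\lambda=c_0c_1/3$. Condition on $\cG$ and fix a sequence of designs with this property. For each $n$, the $T_i$ are now independent with bounded sixth moments.

\medskip
\noindent\textbf{Existence and consistency.} Apply Lemma \ref{lem:lln} to the two centered averages in \eqref{eq:deriv} and to the $\norm{T_i}$. Almost surely,
\begin{equation}\label{eq:three}
\nabla L_n(B)\to0,\qquad \nabla^2L_n(B)-\frac{F_n}n\to0,\qquad \limsup_n\frac1n\sum_i\norm{T_i}\le C .
\end{equation}
Together with \eqref{eq:lip}, this gives a constant $C_1$, not depending on the designs, such that
\begin{equation}\label{eq:hess}
\norm{\nabla^2L_n(\Theta)-F_n/n}\le C_1\norm{\Theta-B}+o(1)
\qquad\text{uniformly on }\norm{\Theta-B}\le1 .
\end{equation}
Let $\cU$ have radius $r=\min\{1,\lambda/(2C_1)\}$. For large $n$ we have $\nabla^2L_n\succeq2\lambda I$ on $\cU$ and $\norm{\nabla L_n(B)}<\lambda r$. Lemma \ref{lem:convex} gives part 1. It also gives $\norm{\widehat B-B}\le\norm{\nabla L_n(B)}/\lambda\to0$, which is part 2.

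\medskip
\noindent\textbf{Asymptotic normality.} Let $H_n$ be the average of $\nabla^2L_n$ over the segment from $B$ to $\widehat B$. Since $\nabla L_n(\widehat B)=0$, we have $s_n=nH_n(\widehat B-B)$, that is,
\[
G_n^{-\top}s_n=\big[I+G_n^{-\top}(nH_n-F_n)G_n^{-1}\big]\,G_n(\widehat B-B).
\]
The bracket tends to $I$, because $\norm{G_n^{-1}}^2\le1/(3\lambda n)$ and $nH_n-F_n=o(n)$ by \eqref{eq:hess} and part 2. The left side is the sum of the independent centered vectors $G_n^{-\top}(X_i\otimes R_i)$. Their covariances add up to $I$, and their third absolute moments add up to $O(n^{-1/2})$. By Lyapunov's theorem, applied in each direction, the left side converges in law to $N(0,I)$. Slutsky's lemma gives part 3. Integrating over the designs, with bounded convergence for part 3, removes the conditioning.
\end{proof}

\subsection{Corollary \ref{cor:rootn}}

\begin{proof}
We use $\omega$ and $\omega_i$ from the proof of Lemma \ref{lem:gram}. The last coordinate $V_{iq}$ of $V_i$ satisfies $V_i=V_{iq}X_i$, so
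\[
\omega_i(X_i-\widehat X_i)=(\omega_i-V_{iq})X_i+(V_i-\omega_i\widehat X_i).
\]
By \eqref{eq:Vclose}, both terms tend to zero uniformly in $i$. Hence, for each $\eta>0$, we eventually have $\norm{X_i-\widehat X_i}\le\min\{\sqrt q,\eta/\omega_i\}$ for all $i$. By \eqref{eq:emp},
\[
\limsup_n\frac1n\sum_i\norm{X_i-\widehat X_i}\le\E\min\{\sqrt q,\ \eta/\omega(\kappa,\zeta)\}\quad\text{a.s.},
\]
and the right side tends to zero with $\eta$. The map $x\mapsto xx^\top\otimes Q(e^{B^\top x})$ is Lipschitz on $[0,1]^q$, so \eqref{eq:emp} gives $F_n/n\to\mathcal I$, and $\mathcal I\succeq3\lambda I$. Now apply Theorem \ref{thm:main} with $G_n$ the symmetric square root of $F_n$. The claims on $\widehat\beta$ follow from $\widehat\beta-\beta=(M^\top M)^{-1}M^\top(\widehat B-B)$.
\end{proof}

\subsection{Theorem \ref{thm:plug}}

As in \cite{YS}, we control the error in the logarithms by a negative moment.

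\begin{proof}
\textbf{Error in the design.} For $z\in\Delta^p$, the point $(1-(p+1)\epsilon)z+\epsilon\mathbf 1$ lies in the range of $\phi_\epsilon$, so $\norm{\phi_\epsilon(z)-z}\le C\epsilon$. Since $\phi_\epsilon$ is $1$-Lipschitz, there is a random $K\ge1$ with $K=O_P(1)$ such that every coordinate of every $\widetilde Z_{i,s}^*-Z_{i,s}^*$ is at most $K\epsilon$ in absolute value. The true and estimated attractors average over the same neighbors. Therefore $\max_i\norm{\widetilde X_i-X_i}\le CK\epsilon$.

\medskip
\noindent\textbf{Error in the response.} Let $z$ and $\tilde z$ be the $j$th coordinates of $Z_{i,1}^*$ and $\widetilde Z_{i,1}^*$. Since $\tilde z\ge\epsilon$, we have $z\le\tilde z+K\epsilon\le2K\tilde z$. The inequality $\gamma\log(1+u)\le\log(1+u^\gamma)\le u^\gamma$ for $u\ge0$ gives
\[
|\log\tilde z-\log z|=\log\Big(1+\frac{|\tilde z-z|}{\min\{z,\tilde z\}}\Big)\le\frac1\gamma\,(2K^2\epsilon)^\gamma z^{-\gamma}.
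\]
On the $\cG$-measurable event $\{\min_{i,j}\alpha_{ij}\ge a_0\}$, formula \eqref{eq:mgf} and compactness give $\E(z^{-\gamma}\mid\cG)\le C$. By Markov's inequality, the average of $z^{-\gamma}$ over $i$ and $j$ is $O_P(1)$. Hence $n^{-1}\sum_i\norm{\widetilde T_i-T_i}=O_P(\epsilon^\gamma)$.

\medskip
\noindent\textbf{Error in the estimate.} These two bounds, with \eqref{eq:lip} and \eqref{eq:three}, yield
\begin{equation}\label{eq:close}
\sup_{\Theta\in\cU}\norm{\nabla^m\widetilde L_n(\Theta)-\nabla^mL_n(\Theta)}=O_P(\epsilon^\gamma),\qquad m=1,2.
\end{equation}
So, with probability tending to one, $\nabla^2\widetilde L_n\succeq\lambda I$ on $\cU$ and $\norm{\nabla\widetilde L_n(B)}<\lambda r$. Lemma \ref{lem:convex} provides $\widetilde B$. Since $\nabla L_n(\widehat B)=0$, it also gives $\norm{\widetilde B-\widehat B}\le\norm{\nabla\widetilde L_n(\widehat B)}/\lambda=O_P(\epsilon^\gamma)$.
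\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}

Lemma \ref{lem:lln} is Cantelli's moment proof of the strong law, with sixth moments so that it covers $n$ averages at once. Lemma \ref{lem:gram} is the rescaling argument. Lemma \ref{lem:convex} is a standard fact about strongly convex functions.

\begin{lemma}\label{lem:lln}
For each $n$ and each $i\le n$, let $W_{i1},\dots,W_{in}$ be random vectors of a fixed dimension that are independent given a $\sigma$-field $\mathcal F_i$. All of these may depend on $n$. If $\E\norm{W_{ij}}^6\le C$ for all $n,i,j$, then
\[
\max_{i\le n}\Big\lVert\frac1n\sum_{j=1}^n\big(W_{ij}-\E(W_{ij}\mid\mathcal F_i)\big)\Big\rVert\to0\quad\text{a.s.}
\]
In particular, the conclusion holds for a single such average for each $n$.
\end{lemma}

\begin{proof}
We may assume that the $W_{ij}$ are scalar and conditionally centered. Expand $\E(\sum_jW_{ij})^6$. A product in which some index $j$ occurs exactly once has mean zero. The other products involve at most three distinct indices, so there are $O(n^3)$ of them, and each has bounded mean by H\"older's inequality. By Markov's inequality and a union bound over $i$, the maximum exceeds $\eta>0$ with probability at most $C\eta^{-6}n^{-2}$. The Borel--Cantelli lemma finishes the proof.
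\end{proof}

Since $n_k/n\to\rho_k$, the lemma shows that for each bounded measurable $\varphi$,
\begin{equation}\label{eq:emp}
\frac1n\sum_{i=1}^n\varphi(\pi(i),Z_i)\to\E\varphi(\kappa,\zeta)\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{lem:gram}
Under \eqref{eq:hyp}, there is a constant $c_0>0$ such that, almost surely, $n^{-1}\sum_iX_iX_i^\top\succeq c_0I$ for all large $n$.
\end{lemma}

\begin{proof}
Given $Z_i$, the vectors $Y_{ij}(1,Z_j)$, $j\ne i$, are independent and bounded, with means $\int(Z_i^\top y)(1,y)\,P_{\pi(j)}(dy)$. Sum them over $j\in\tau_g(i)$. Lemma \ref{lem:lln} and $n_k/n\to\rho_k$ give, almost surely,
\[
\max_i\big\lVert n^{-1}(D_i^g,N_i^g)-(d^g,\nu^g)(\pi(i),Z_i)\big\rVert\to0,\qquad g\in\{w,b\}.
\]
Put $\omega=d^wd^b$ and $\omega_i=\omega(\pi(i),Z_i)$. Then $\omega\widehat x=(d^wd^bz,\ d^b\nu^w,\ d^w\nu^b,\ d^wd^b)$ is the polynomial in \eqref{eq:V}, evaluated at the population means. All its arguments have coordinates in $[0,1]$, so
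\begin{equation}\label{eq:Vclose}
\max_i\norm{V_i-\omega_i\widehat X_i}\to0\quad\text{a.s.}
\end{equation}
Using $0\le D_i^wD_i^b/n^2\le1$, then \eqref{eq:Vclose} and \eqref{eq:emp}, we obtain
\[
\frac1n\sum_iX_iX_i^\top\ \succeq\ \frac1n\sum_iV_iV_i^\top\ \longrightarrow\ S:=\E\big[\omega(\kappa,\zeta)^2\,\xi\xi^\top\big]\quad\text{a.s.}
\]
If $u^\top Su=0$, then $u^\top\xi=0$ almost surely, because $\omega>0$. The matrix in \eqref{eq:hyp} then annihilates $u\otimes\mathbf 1$, so $u=0$. Thus $S$ is positive definite, and we take $c_0=\lambda_{\min}(S)/2$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $\cU$ be the closed ball with center $B$ and radius $r$. Let $L$ be twice continuously differentiable, with $\nabla^2L\succeq\lambda I$ on $\cU$ and $\norm{\nabla L(B)}<\lambda r$. Then $L$ has exactly one critical point $\Theta_0$ in $\cU$. This point minimizes $L$ over $\cU$, and $\norm{\Theta-\Theta_0}\le\norm{\nabla L(\Theta)}/\lambda$ for every $\Theta\in\cU$.
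\end{lemma}

\begin{proof}
Integrating the Hessian along a segment gives
\[
(\nabla L(\Theta)-\nabla L(\Theta'))^\top(\Theta-\Theta')\ge\lambda\norm{\Theta-\Theta'}^2,\qquad\Theta,\Theta'\in\cU.
\]
Taking $\Theta'=B$ shows that the outward radial derivative of $L$ on the boundary of $\cU$ is at least $\lambda r-\norm{\nabla L(B)}>0$. A minimizer $\Theta_0$ of $L$ over $\cU$ is therefore interior, and hence critical. Taking $\Theta'=\Theta_0$ gives the stated bound, which implies uniqueness.
\end{proof}

\section{An Example for Remark \ref{rem:max}}\label{app:example}

This appendix is not used in the proofs above. It shows that $\max_{i,j}\alpha_{ij}>2$ does not suffice for the rate $O_P(\epsilon)$.

Take $p=1$ and three groups with $\rho_k=1/3$, whose initial laws are $\mathrm{Beta}(1,1)$, $\mathrm{Beta}(2,1)$ and $\mathrm{Beta}(1,2)$. The pair $(\nu^w/d^w,\nu^b/d^b)$ is constant on each group, with values $(2/3,2/3)$, $(3/4,3/5)$ and $(1/2,5/7)$. These points are not collinear, and $\zeta$ is nondegenerate within each group. So $\E\xi\xi^\top$ is positive definite, and \eqref{eq:hyp} follows because $\Sigma(e^{B^\top\xi})\succeq cI$.

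The density assumption of \cite{YS} holds as well, since the normalized expected degree $Z_iU_i/n$, where $U_i=\sum_{j\in\tau_w(i)}Z_j$, has a bounded density. Indeed, its density is at most $2\E(n/U_i)$. Form $m=\lfloor|\tau_w(i)|/2\rfloor$ disjoint pairs of summands. The inequality between arithmetic and harmonic means gives $\E(n/U_i)\le(n/m)\E[1/(Z_j+Z_{j'})]\le C$ for large $n$, where $\{j,j'\}$ is one of the pairs.

Let $\beta=(3,0,0,-2)$, so that $\alpha_i=\exp(3Z_i^*-2\cdot\mathbf 1)$. Almost surely $\max_{i,j}\alpha_{ij}>2$ for large $n$. Put $\epsilon=n^{-1/2}$ and $\widehat Z_{i,s}=\epsilon+(1-2\epsilon)Z_{i,s}$. These estimates have error at most $\epsilon$ and are fixed by $\phi_\epsilon$. We always have $\widetilde T_{i1}-T_{i1}\ge\log(1-2\epsilon)$, and $\widetilde T_{i1}-T_{i1}\ge\log2$ whenever $Z_{i,1}\le\epsilon/2$.

A positive fraction of the nodes have $Z_i\le1/3$, and hence $\alpha_{i1}<1/2$. For these nodes the conditional density of $Z_{i,1}$ is at least $cz^{-1/2}$ on $(0,1/2)$, so $P(Z_{i,1}\le\epsilon/2\mid\cG)\ge c\sqrt\epsilon$. By Chebyshev's inequality, with probability tending to one, at least $cn\sqrt\epsilon$ nodes have $Z_{i,1}\le\epsilon/2$.

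By \eqref{eq:lip} and $\nabla L_n(\widehat B)=0$, the coordinate of $-\nabla\widetilde L_n(\widehat B)$ belonging to the first intercept equals
\[
\frac1n\sum_i\big(e^{\widehat B^\top\widetilde X_i}\big)_1\,(\widetilde T_{i1}-T_{i1})+O_P(\epsilon).
\]
The weights are bounded above and away from zero, so this is at least $c\sqrt\epsilon$ with probability tending to one. By \eqref{eq:hess}, and by \eqref{eq:close} with a small $\gamma$, we also have $\sup_{\cU}\norm{\nabla^2\widetilde L_n}\le C$ with probability tending to one. Since $\widehat B\to B$, every critical point of $\widetilde L_n$, inside or outside $\cU$, is then at distance at least $c\sqrt\epsilon$ from $\widehat B$. The error is therefore not $O_P(\epsilon)$.

\end{document}
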